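# The Monte Carlo Value-of-Information Policy Learns Personalized Treatment Strategies at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

We study the adaptive clinical trial of Alban, Chick and Zoumpoulis (2022), in which patients arrive with random covariates and outcomes are delayed. Those authors proved that the expected opportunity cost of three value-of-information policies tends to zero. They gave no rate, and they left open the case of their Monte Carlo policy, fEVI-MC. Under the same assumptions, we prove that fEVI-MC has expected opportunity cost $O(1/T)$ after $T$ patients. This holds for every fixed number of Monte Carlo replications, including one, and for every delay up to $\sqrt T$. No policy achieves a better order. We also show that the exact policy which fEVI-MC approximates can have an opportunity cost of order at least $1/\log^2T$. Simulation error can therefore turn a logarithmic rate of learning into the optimal one.

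*Keywords:* adaptive clinical trials; contextual ranking and selection; knowledge gradient; Bayesian simple regret; Monte Carlo simulation

---

A precision medicine trial aims to learn a treatment strategy, which assigns a treatment to each vector of patient covariates. Alban, Chick and Zoumpoulis (2022), henceforth ACZ, model such a trial with a Bayesian linear response in predictive and prognostic covariates. Their fEVI policy gives each patient the treatment whose outcome has the largest expected value of information (EVI).

That index is hard to compute when covariates are continuous or outcomes are delayed. For these cases ACZ propose fEVI-MC, which estimates the index from a few simulated post-trial patients.

The main theorem of ACZ (their Theorems 2 and 3) states that the value of a trial converges to that of an oracle whenever the policy selects a maximizer of the exact index with probability bounded away from zero. It covers fEVI and two policies with forced randomization. Their Remark EC.2 explains why the argument does not readily cover fEVI-MC. The theorem also says nothing about the speed of convergence.

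This paper contributes the following.

- **An optimal rate.** We prove that fEVI-MC is asymptotically optimal, and that its opportunity cost is within a constant factor of that of the Bayes-optimal policy (Theorem 1 and Proposition 1). The covariates need only finite second moments. No margin condition, density or forced exploration is used.
- **A separation.** On an instance with three treatments and one normal covariate, exact fEVI has no polynomial rate (Theorem 2). Theorem 1 therefore cannot be obtained by viewing fEVI-MC as a perturbation of fEVI.
- **A method.** We show that fEVI-MC neglects a treatment comparison only when another comparison is nearly tied. We then show that such ties rarely obstruct the decisions that matter.

Our results concern the order of convergence on a fixed instance. We do not optimize the constant, which depends on the instance and on the number of replications. Uniform randomization also attains order $1/T$, and we do not compare its constant with that of fEVI-MC.

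## 1. Related Literature and Contributions

**Consistency of EVI policies.** Frazier et al. (2009) prove consistency of the knowledge gradient with correlated beliefs. Frazier and Powell (2011) give a general sufficient condition, and Ding et al. (2022) treat covariates chosen by the experimenter. ACZ is the closest work. We follow the numbering of its July 2022 version; the abstract of the journal version reports the same kind of guarantee. Alban et al. (2024) study variance reduction for the Monte Carlo indices.

**Rates for EVI policies.** For independent alternatives without covariates, Ryzhov (2016) derives limiting sampling proportions, and Li and Gao (2022) bound the error at a fixed parameter. Bounds at a fixed parameter do not directly control the prior average, which is dominated by near ties. The finite-time analysis of Wang and Powell (2018) assumes a submodular value of information. Frazier and Powell (2010) explain how one observation can have almost no value when many observations would be valuable. This effect underlies Theorem 2.

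**Bayesian simple regret.** Russo and Van Roy (2018) obtain order $T^{-1/2}$ for a version of information-directed sampling. Komiyama et al. (2021) identify the order $1/T$ for Bernoulli arms and attain it with a two-stage procedure. Higbee (2026) gives locally optimal two-wave designs for smooth policy choice. Ziliaskopoulos et al. (2026) relate regret to variance normal to decision boundaries, a viewpoint shared by Lemma EC.1. Bastani et al. (2021) show that random covariates can supply exploration to a greedy bandit policy. Here the simulated covariates play a similar role.

**Tools.** We use reciprocal-variance and leverage arguments from optimal design (Kiefer and Wolfowitz 1960, Wynn 1970), and a discrete form of Tanaka's local-time argument. Mixture martingales and determinant doubling are used as in Abbasi-Yadkori et al. (2011). Delayed observations are split into residue classes, as in Weinberger and Ordentlich (2002).

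**Summary.** To our knowledge, neither consistency nor a convergence rate was previously known for fEVI-MC with finitely many replications.

## 2. Model of the Trial

### 2.1. Information and decisions

Patient $t=1,\dots,T$ arrives with covariates $X_t\in\mathbb R^m$ and receives a treatment $W_t\in\{1,\dots,n\}$. The outcome $Y_t$ can be used from patient $t+\Delta+1$ onward. Trial covariates are i.i.d. with law $F_x$, and post-trial covariates $\tilde X$ have law $F_{\tilde x}$. Both are exogenous.

The mean outcome is $(w\otimes x)\mu$, where the row vector $w\otimes x$ lists the active intercept, treatment, prognostic and predictive regressors. We use only that it is affine in $x$. The assumptions are those of ACZ.

**Assumption 1.** $F_x$ and $F_{\tilde x}$ have finite second moments.

**Assumption 2.** $F_{\tilde x}$ is absolutely continuous with respect to $F_x$.

**Assumption 3.** The outcome errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Independently, $\mu\sim\mathcal N(\theta^0,\Sigma^0)$, where $\Sigma^0$ may be singular.

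We measure outcomes in units of $\sigma$, so that $\sigma=1$.

### 2.2. Standardized coordinates and Bayesian updating

Write $\mu=\theta^0+(\Sigma^0)^{1/2}\xi$ with $\xi$ standard normal. Take the smallest subspace that almost surely contains every $(\Sigma^0)^{1/2}(w\otimes X_1)^\top$, and identify it isometrically with $\mathbb R^d$. Let $\beta$ and $z_w(x)$ be the orthogonal projections of $\xi$ and $(\Sigma^0)^{1/2}(w\otimes x)^\top$ onto it. Then $\beta\sim\mathcal N(0,I)$, and $\mathbb E\sum_wz_w(X_1)z_w(X_1)^\top$ is positive definite. By Assumption 2, for almost every $x$ under either law, the mean outcome is $\rho_w(x,\beta)$, where
$$\rho_w(x,b)=(w\otimes x)\theta^0+z_w(x)^\top b .$$

Put $z_t=z_{W_t}(X_t)$. The posterior given the first $t$ outcomes is $\mathcal N(\theta_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=A_t=I+\sum_{s\le t}z_sz_s^\top .$$
Negative time indices refer to the prior. Define
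$$v_t(x,w)=\frac{\Sigma_tz_w(x)}{\sqrt{1+z_w(x)^\top\Sigma_tz_w(x)}},\qquad v_t=v_t(X_{t+1},W_{t+1}).$$
Then
$$\theta_{t+1}=\theta_t+v_tZ_{t+1},\qquad \Sigma_{t+1}=\Sigma_t-v_tv_t^\top, \tag{1}$$
where $Z_{t+1}$ is standard normal and independent of the first $t$ outcomes and the first $t+1$ allocations.

Let $\mathcal H_t$ be the information available just before patient $t+1$ arrives. It determines $\Sigma_t$, and
$$\theta_t\mid\mathcal H_t\sim\mathcal N(\theta_{t-\Delta},\,\Sigma_{t-\Delta}-\Sigma_t). \tag{2}$$

Finally, set
$$\lambda=1+\frac1T\sum_{t\le T}\max_w|z_w(X_t)|^2 .$$
This variable is independent of $\beta$, its mean is finite and does not depend on $T$, and $A_T\preceq\lambda TI$.

### 2.3. Trial value

Once all outcomes are in, each post-trial patient receives a treatment with the largest posterior mean. Let $G_x(b)=\max_w\rho_w(x,b)$ and $G(b)=\mathbb E\,G_{\tilde X}(b)$. The oracle's value is $\mathbb E\,G(\beta)$, and the *expected opportunity cost* of a policy $\pi$ is
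$$\mathrm{EOC}^\pi(T)=\mathbb E\,G(\beta)-\mathbb E^\pi G(\theta_T).$$
ACZ call $\pi$ *asymptotically optimal* if $\mathrm{EOC}^\pi(T)\to0$. We write $\mathrm{EOC}_0=\mathbb E\,G(\beta)-G(0)$ for the cost of running no trial.

## 3. Expected Value of Information Policies

For a standard normal $Z$, put
$$h(\theta,x,v)=\mathbb E\,G_x(\theta+vZ)-G_x(\theta).$$

### 3.1. The exact index

The fEVI policy gives patient $t+1$ a treatment $w$ that maximizes the expectation of $h(\hat\theta,\tilde X,v_t(X_{t+1},w))$. The expectation is over $\hat\theta$ with law (2) and an independent $\tilde X$.

### 3.2. The Monte Carlo index

The fEVI-MC policy (Algorithm 1 of ACZ) simulates $\eta^{\rm on}$ vectors from (2), and $\eta^{\rm off}$ post-trial covariates for each of them. With $\eta=\eta^{\rm on}\eta^{\rm off}$, list the resulting pairs as $(\hat\theta_k,\hat x_k)_{k\le\eta}$. We call this list a *draw*. The policy selects
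$$W_{t+1}\in\arg\max_w\ \sum_{k=1}^\eta h\big(\hat\theta_k,\hat x_k,v_t(X_{t+1},w)\big). \tag{3}$$
A new draw is made for each patient, independently of $X_{t+1}$. Each $\hat\theta_k$ has law (2). The $\hat x_k$ are i.i.d. with law $F_{\tilde x}$ and independent of the $\hat\theta_k$.

The policies fEVI-rand and fEVI-MC-rand replace the respective choice by a uniformly random treatment with a fixed positive probability.

## 4. Theoretical Properties of the Policies

Proofs are in the E-Companion. We begin with a limit on what any policy can achieve.

**Proposition 1.** *For every policy, every delay and every $T\ge1$,*
$$\mathrm{EOC}^\pi(T)\ge\frac{\mathrm{EOC}_0}{2T\,\mathbb E\lambda}.$$

Our main result is that fEVI-MC attains this order.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\eta^{\rm on},\eta^{\rm off}\ge1$. There is a finite $C$, depending only on the instance and on $\eta$, such that*
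$$\mathrm{EOC}^{\text{fEVI-MC}}(T)\le\frac CT\qquad\text{for all }T\ge1\text{ and }0\le\Delta\le\sqrt T .$$
*In particular, for every fixed delay, fEVI-MC is asymptotically optimal, and its opportunity cost is at most a constant multiple of that of the Bayes-optimal policy.*

The proof has three parts.

1. Most draws contain a comparison that drives the allocation and has posterior variance $O(1/T)$.
2. If another comparison has variance of order $y/T$, then the driving comparison must be within about $1/y$ of a tie. This has probability about $1/y$, which is not small enough to be summed over the scales $y$.
3. We examine the rare draws in which all simulated patients resemble a post-trial patient whose decision is in doubt. To distract the policy on these draws too, the parameter must lie in a thinner slab, or in two transversal slabs. This gains the missing power of $y$.

The exact policy has no comparable guarantee.

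**Theorem 2.** *Let $\Delta=0$, let the covariate be standard normal in both populations, and let three treatments have means $\mu_1$, $\mu_2$ and $x$. Take independent priors $\mu_1\sim\mathcal N(0,1)$ and $\mu_2\sim\mathcal N(-2,1)$. There is $c_0>0$ such that, for all large $T$,*
$$\mathrm{EOC}^{\text{fEVI}}(T)\ge\frac{c_0}{\log^2T}.$$

This instance satisfies Assumptions 1–3. The exact index averages over all post-trial patients, and some of them are always nearly indifferent between treatment 3 and the apparent winner among treatments 1 and 2. Refining their decision has polynomially small value, whereas one more observation of the apparent loser has exponentially small value. A finite draw seldom contains those patients, so fEVI-MC keeps examining the apparent loser.

**Remark 1.** Uniform allocation, fEVI-rand and fEVI-MC-rand also have order $1/T$, for a simpler reason. Truncation and Hoeffding's inequality, applied to the uniformly assigned patients, give $\Sigma_T\preceq(C/T)I$ outside an event of exponentially small probability, uniformly in the parameter. Lemma EC.1 then gives the bound. Thus exact fEVI is the only one of the four policies of ACZ that can miss the optimal order.

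## 5. Discussion

Theorem 1 settles the case left open by ACZ and replaces convergence by its optimal rate, under unchanged assumptions. Theorem 2 shows that the distinction matters. Two asymptotically optimal policies can need $O(1/\epsilon)$ and $\exp(\Omega(\epsilon^{-1/2}))$ patients, respectively, to reach opportunity cost $\epsilon$.

The number of replications therefore affects exploration as well as numerical accuracy. Remark EC.1 shows that the constant in Theorem 1 cannot be bounded uniformly in $\eta$. The best $\eta$ for a given budget, the leading constant, and the case of much longer delays remain open.

---

# E-Companion

Appendix EC.1 reduces the opportunity cost to posterior variances on decision boundaries. Appendix EC.2 analyzes one allocation, and Appendix EC.3 a whole sample path. Appendix EC.4 proves Theorem 1, and Appendix EC.5 proves the lower bounds.

The symbol $\lesssim$ hides constants that depend only on the instance and on $\eta$. *Dyadic* means an integer power of two. In Appendices EC.1–EC.4 we assume $\Delta\le\sqrt T$. We also take $T$ large, which suffices because $\mathrm{EOC}^\pi(T)\le\mathrm{EOC}_0$.

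## EC.1. Preliminaries

**Boundaries.** Post-trial covariates are always taken in the support of $F_{\tilde x}$. Put
$$\gamma_{ij}(x,b)=\rho_i(x,b)-\rho_j(x,b),\qquad c_{ij}(x)=z_i(x)-z_j(x).$$
If $c_{ij}(x)\ne0$, we call the affine function $D=\gamma_{ij}(x,\cdot)/|c_{ij}(x)|$ a *boundary of $x$*. Its *normal* is the unit vector $u=\nabla D$. Then $-D$ is also a boundary of $x$. The normals of $D'$ and $D^*$ are written $u'$ and $u^*$.

If $F_{\tilde x}(E)>0$, let $\Lambda_E(\mathcal A)$ be the expected number of ordered pairs $(i,j)$ whose boundary lies in $\mathcal A$, when $x\sim F_{\tilde x}(\cdot\mid E)$. This measure has mass at most $n^2$. Write $\Lambda=\Lambda_{\mathbb R^m}$.

Let $\mathcal C$ be the span of all the $c_{ij}(x)$, and let $P$ be the orthogonal projection onto it. We assume $\mathcal C\ne\{0\}$, since otherwise the opportunity cost is zero. Define
$$N_t(c)=T|\Sigma_tc|,\qquad y_t=\max\{N_t(e):e\in\mathcal C,\ |e|=1\}\le T .$$

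**Nondegeneracy.** There is $p_0\in(0,1)$ such that
$$\mathbb P\Big(\max_w|z_w(X_1)|\le p_0^{-1},\ \max_w|e^\top z_w(X_1)|\ge p_0\Big)\ge p_0\quad\text{for all unit }e\in\mathbb R^d, \tag{EC.1}$$
$$\mathbb P\Big(|\tilde X|\le p_0^{-1},\ \max_{i,j}|e^\top c_{ij}(\tilde X)|\ge p_0\Big)\ge p_0\quad\text{for all unit }e\in\mathcal C. \tag{EC.2}$$
Indeed, the two second-moment matrices are positive definite on $\mathbb R^d$ and on $\mathcal C$, respectively, and remain so after truncation at a high level. It then suffices to use the following fact:
$$0\le V\le B,\quad \mathbb EV\ge a\quad\Longrightarrow\quad\mathbb P(V\ge a/2)\ge a/(2B). \tag{EC.3}$$

**Change of measure.** Let $\mathbb P$ be the Bayesian law and $\mathbb P_b$ the law when $\beta=b$. Let $\varphi_t$ be the density of $\mathcal N(\theta_t,\Sigma_t)$, and put $\varphi=\varphi_0$. By Bayes' rule, on the complete data of the first $t$ patients,
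$$d\mathbb P_b/d\mathbb P=\varphi_t(b)/\varphi(b)\quad\text{for every }b. \tag{EC.4}$$

Let $\Gamma_{ij}(x)$ be the set of $b$ at which $i$ and $j$ are both optimal for $x$. Write $ds$ for surface measure on a hyperplane, which is counting measure if $d=1$.

**Lemma EC.1.** *For every policy,*
$$\mathrm{EOC}^\pi(T)\le\int F_{\tilde x}(d\tilde x)\sum_{i<j}|c|\int_{\Gamma_{ij}(\tilde x)}\mathbb E_b[u^\top\Sigma_Tu]\,\varphi(b)\,ds(b),$$
*where $c=c_{ij}(\tilde x)$, $u=c/|c|$, and pairs with $c=0$ are omitted.*

*Proof.* By convexity, the posterior expectation of $G_{\tilde x}(\beta)-G_{\tilde x}(\theta_T)$ is at most
$$\int\nabla G_{\tilde x}(b)^\top(b-\theta_T)\varphi_T(b)\,db=-\int\nabla G_{\tilde x}^\top\,\Sigma_T\nabla\varphi_T\,db .$$
Apply the divergence theorem on each polyhedron on which $G_{\tilde x}$ is affine. A facet between treatments $i$ and $j$ contributes $|c|\,u^\top\Sigma_Tu\int\varphi_T\,ds$, and it lies in $\Gamma_{ij}(\tilde x)$. Take expectations and use (EC.4). □

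Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors.

**Lemma EC.2.** *Let $q\in\{1,2\}$, and let $D,D_1,\dots,D_q$ be boundaries with linearly independent normals. For all $w_1,\dots,w_q>0$,*
$$\int_{\{D=0\}}\mathbf 1\{|D_l(b)|\le(1+|b|)w_l\text{ for all }l\}\,e^{-|b|^2/4}\,ds(b)\lesssim\frac{w_1\cdots w_q}{\operatorname{vol}(u,u_1,\dots,u_q)} .$$

*Proof.* Choose orthonormal coordinates on $\{D=0\}$ whose first $q$ directions span the projections of the $u_l$. The map from these $q$ coordinates to $(D_1,\dots,D_q)$ has Jacobian $\operatorname{vol}(u,u_1,\dots,u_q)$. This proves the bound without the factors $1+|b|$, even with weight $e^{-|b|^2/8}$. Apply that bound on each shell $j-1\le|b|<j$, and sum $(j+1)^qe^{-(j-1)^2/8}$ over $j\ge1$. □

## EC.2. One Allocation of fEVI-MC

Write $\mathbb P_t$ for the law of the next draw, arrival and allocation given $\mathcal H_t$. It is the same under $\mathbb P$ and under every $\mathbb P_b$.

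Given a draw, let $i_k$ maximize $\rho_w(\hat x_k,\hat\theta_k)$ over $w$. A *candidate* is a pair $(k,j)$ with $c=c_{i_kj}(\hat x_k)\ne0$. Its *gap* is $g=\gamma_{i_kj}(\hat x_k,\hat\theta_k)\ge0$, and its *distance* is $\delta=g/|c|=|D(\hat\theta_k)|$, where $D$ is its boundary.

Put $J=n\eta$, $\kappa_0=p_0^2/(2J)$ and $C_1=1/(p_0\kappa_0)$. A candidate with data $(c^*,u^*,g^*,\delta^*)$ is a *leader* if $\delta^*=0$, or if
$$N_t(c)\le C_1N_t(u^*)\big(|c^*|+g/\delta^*\big)\quad\text{for every candidate }(c,g). \tag{EC.5}$$
A unit vector $u$ is *$\kappa$-served at time $t$* if
$$\mathbb P_t\big(|u^\top v_t|\ge\kappa|\Sigma_tu|\big)\ge\kappa .$$
In this probability $u$ is held fixed, so being served is a property of $u$ and $\mathcal H_t$.

**Lemma EC.3.** *There is $\kappa_1\in(0,1)$ with the following property. For every $t$ and $p\in(0,1]$, the $\mathbb P_t$-probability that the draw has a candidate, but no leader with a $\kappa_1p$-served normal, is at most $p$.*

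*Proof.* Write $\Sigma=\Sigma_t$ and $f(g,s)=\mathbb E(sZ-g)^+$. As a function of $s\ge0$, $f$ is convex, strictly increasing and zero at $0$. Also $f(g,s)=sf(g/s,1)$ for $s>0$, and $f$ is decreasing in $g$.

Subtracting the reward of $i_k$ shows that the $k$th term of (3) is the expected maximum of $(-g-c^\top vZ)^+$ over the candidates $(k,j)$. Hence the index $\hat\nu(v)$ in (3) satisfies
$$\max f(g,|c^\top v|)\le\hat\nu(v)\le J\max f(g,|c^\top v|),$$
where the maxima are over all candidates.

Fix a draw with a candidate, and let $(c^\circ,g^\circ)$ maximize $f(g,\kappa_0|\Sigma c|)$. Call the arrival *favorable* if the event in (EC.1) occurs with $e=\Sigma c^\circ/|\Sigma c^\circ|$. This has probability at least $p_0$. For a favorable arrival, the denominators of $v_t(X_{t+1},w)$ are at most $2/p_0$. Some treatment therefore has $|c^{\circ\top}v_t(X_{t+1},w)|\ge J\kappa_0|\Sigma c^\circ|$.

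Let $(c^*,g^*)$ maximize $f(g,|c^\top v_t|)$ for the treatment actually selected. For every candidate $(c,g)$,
$$f(g^*,|c^{*\top}v_t|)\ge J^{-1}f(g^\circ,J\kappa_0|\Sigma c^\circ|)\ge f(g^\circ,\kappa_0|\Sigma c^\circ|)\ge f(g,\kappa_0|\Sigma c|).$$
Taking $(c,g)=(c^*,g^*)$ gives
$$|u^{*\top}\Sigma z_{t+1}|\ge\kappa_0|\Sigma u^*| . \tag{EC.6}$$
Next put $s^*=|\Sigma c^*|/p_0\ge|c^{*\top}v_t|$ and $s=\kappa_0|\Sigma c|$. The inequality $f(g^*,s^*)\ge f(g,s)$ forces $s\le s^*$ or $g^*/s^*\le g/s$. Thus $(c^*,g^*)$ is a leader.

It remains to show that such a leader is usually served. Let $\bar z=z_{t+1}\mathbf 1\{|z_{t+1}|\le1/p_0\}$, and let $M$ be the $\mathbb P_t$-expectation of $\bar z\bar z^\top$. Almost surely $\bar z$ lies in the range of $M$, and $\bar z^\top M^+\bar z$ has mean at most $d$. Put $B=d/(pp_0)$. Markov's inequality, used twice, shows that outside a set of draws of probability at most $p$,
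$$\mathbb P_t(\bar z^\top M^+\bar z>B\mid\text{draw})<p_0 .$$

Each remaining draw with a candidate thus admits a favorable arrival and an allocation with $\bar z$ in the range of $M$ and $\bar z^\top M^+\bar z\le B$. Fix the resulting leader, and put $e^*=\Sigma u^*/|\Sigma u^*|$. By (EC.6) and Cauchy–Schwarz, $e^{*\top}Me^*\ge\kappa_0^2/B$. Now apply (EC.3) to $(e^{*\top}\bar z)^2$, with $e^*$ held fixed. With $\mathbb P_t$-probability at least $p_0^2\kappa_0^2/(2B)$,
$$|u^{*\top}v_t|\ge\tfrac12p_0\kappa_0(2B)^{-1/2}|\Sigma u^*| .$$
Both the probability and the coefficient are at least a constant multiple of $p$. □

For $K\ge1$, put $\kappa(K)=\kappa_1K^{-1/4}$. A *$K$-leader* is a leader whose normal is $\kappa(K)$-served and satisfies $N_t(u^*)\le K$.

## EC.3. Properties of Sample Paths

A direction that is served often becomes precisely known, and its posterior mean cannot stay near any one value. To state this, call a unit vector $u$ *typical* for a sample path if two conditions hold for every dyadic $K\in[1,\sqrt T]$, with $\kappa=\kappa(K)$. The first is
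$$\#\{t<T:u\text{ is }\kappa\text{-served at }t,\ N_t(u)>K\}\le C_2TK^{-1/4}. \tag{EC.7}$$
The second is that, for all $R\in[1,T]$ and $s\in\mathbb R$,
$$\sum_{t<T:\ u\text{ is }\kappa\text{-served}}\mathbb P_t\big(|\hat\theta_1|\le T,\ |u^\top\hat\theta_1-s|\le R|\Sigma_tu|\big)\le C_2\kappa^{-3}R\sqrt{\lambda T}\log^2T . \tag{EC.8}$$

**Lemma EC.4.** *For a suitable $C_2$, every unit vector $u$ satisfies*
$$\mathbb P(\lambda\le T,\ u\text{ is not typical})\le T^{-d-4}.$$

*Proof.* Below, *with high probability* means outside an event of probability $T^{-a}$, where any fixed $a$ can be reached by enlarging the constants. We take a union bound over polynomially many such events.

Suppose $E_t\in\mathcal H_{t+\Delta+1}$ for $t<T$, where histories after time $T$ continue to record the pending outcomes. Along each residue class modulo $\Delta+1$, the process $\exp\sum(\frac12\mathbb P(E_t\mid\mathcal H_t)-\mathbf 1_{E_t})$ is a supermartingale. Hence, with high probability,
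$$\sum_t\mathbb P(E_t\mid\mathcal H_t)\lesssim\sum_t\mathbf 1_{E_t}+\sqrt T\log T . \tag{EC.9}$$

*Proof of (EC.7).* Let $E_t=\{N_t(u)>K,\ |u^\top v_t|\ge\kappa|\Sigma_tu|\}$ and $V_t=u^\top\Sigma_tu$. On $E_t$, (1) gives
$$V_t-V_{t+1}\ge\kappa^2\max(V_t,K/T)^2 .$$
While $V_t>K/T$, each occurrence increases $1/V_t$ by at least $\kappa^2$. Afterward, each occurrence decreases $V_t$ by at least $\kappa^2K^2/T^2$. There are therefore at most $1+2T/(\kappa^2K)$ occurrences.

Each time counted in (EC.7) has $\mathbb P(E_t\mid\mathcal H_t)\ge\kappa$. By (EC.9), the number of these times is
$$\lesssim T/(\kappa^3K)+\kappa^{-1}\sqrt T\log T\lesssim TK^{-1/4}.$$

*Proof of (EC.8).* Fix an integer $R\in[1,T]$, a dyadic $\ell\in[T^{-2},1]$, and $s\in T^{-2}\mathbb Z\cap[-2T,2T]$. Put $\xi_t=u^\top\theta_t-s$ and $\sigma_t=|u^\top v_t|$. Let
$$E_t=\{\ell/2<|\Sigma_tu|\le\ell,\ \ |\xi_t|\le2R\ell,\ \ \sigma_t\ge\kappa|\Sigma_tu|\}.$$
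These events occur only from the first time $t_0$ with $V_{t_0}\le\ell$, and $\sum_{t\ge t_0}\sigma_t^2\le\ell$. Set $t_0=T$ if there is no such time.

The function $\psi(\xi)=\sqrt{R^2\ell^2+\xi^2}$ is convex and 1-Lipschitz, and $\psi''\gtrsim1/(R\ell)$ on $[-3R\ell,3R\ell]$. The drift $d_t=\mathbb E_Z\psi(\xi_t+\sigma_tZ)-\psi(\xi_t)$ is nonnegative and increases with $\sigma_t$. Comparing with the step size $\kappa\ell/2$ shows that $d_t\gtrsim\kappa^2\ell/R$ on $E_t$. On the other hand,
$$\sum_{t_0\le t<T}d_t\le|\xi_T-\xi_{t_0}|+\Big|\sum_{t_0\le t<T}\big(\psi(\xi_{t+1})-\psi(\xi_t)-d_t\big)\Big| .$$

By (1), each term on the right is the absolute value of a sum of centered $\sigma_t$-Lipschitz functions of $Z_{t+1}$. Such a function has moment generating function at most $e^{a^2\sigma_t^2/2}$ at $a$ (Boucheron et al. 2013, Theorem 5.5). The exponential supermartingale then shows that each term exceeds $a\sqrt\ell$ with probability at most $2e^{-a^2/2}$. So, with high probability,
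$$\sum_t\mathbf 1_{E_t}\lesssim\kappa^{-2}R\sqrt{\log T/\ell}.$$

Given $\mathcal H_t$, the vector $\theta_t$ is independent of $v_t$ and has the law of $\hat\theta_1$. Whenever $u$ is $\kappa$-served and $\ell/2<|\Sigma_tu|\le\ell$, we therefore have
$$\mathbb P(E_t\mid\mathcal H_t)\ge\kappa\,\mathbb P_t(|u^\top\hat\theta_1-s|\le2R\ell).$$
Apply (EC.9) and sum over $\ell$. Only $\ell\ge1/(\lambda T)\ge T^{-2}$ can occur, because $A_t\preceq\lambda TI$. This gives the bound in (EC.8).

For general $R$ and $s$, round $R$ up and move $s$ to the grid; the factor 2 in $E_t$ absorbs the move. If $|s|>2T$, the left side of (EC.8) is zero. □

Fix a parameter $b$. A draw at time $t$ is *accurate* if $(\hat\theta_k-b)^\top A_t(\hat\theta_k-b)\le C_3\log T$ for all $k$. A time $t$ is *regular* if:

- **(R1)** for every dyadic $K\in[1,\sqrt T]$, the $\mathbb P_t$-probability that the draw has a candidate but no $K$-leader is at most $C_3K^{-1/5}$;
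- **(R2)** the draw is accurate with $\mathbb P_t$-probability at least $1-1/T$.

**Lemma EC.5.** *For a suitable $C_3$ and every $|b|\le2\sqrt{\log T}$, there is an event $\Omega_b$ with $\mathbb P_b(\Omega_b^c)\lesssim1/T$ on which:*

1. *$\lambda\le T$;*
2. *the boundaries whose normals are not typical have $\Lambda$-measure at most $1/T$;*
3. *at least half of the times $0\le t<T$ are regular.*

*Proof.* Markov's inequality gives item 1. When $\lambda\le T$, the density (EC.4) is at most $(\det A_T)^{1/2}e^{|b|^2/2}\le T^{d+2}$. Lemma EC.4, Fubini's theorem and Markov's inequality then give item 2.

Let $f_t(K)$ be the probability in (R1). Lemma EC.3, with $p=K^{-1/4}$, gives
$$f_t(K)\le K^{-1/4}+\eta\,\Lambda\{D:u\text{ is }\kappa(K)\text{-served at }t,\ N_t(u)>K\}.$$
By item 2 and (EC.7), the average of $f_t(K)$ over $t$ is $\lesssim K^{-1/4}$. The average of $\sum_KK^{1/5}f_t(K)$ is thus bounded. For large $C_3$, (R1) holds at three quarters of the times.

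The reciprocal of (EC.4) is a nonnegative $\mathbb P_b$-martingale with mean one. With probability at least $1-1/T$ it never exceeds $T$. Together with item 1, this gives for all $t\le T$
$$(\theta_t-b)^\top A_t(\theta_t-b)\le|b|^2+\log\det A_t+2\log T\lesssim\log T .$$
The vector $\hat\theta_k-\theta_{t-\Delta}$ is centered normal with covariance at most $A_{t-\Delta}^{-1}$. So (R2) holds whenever $A_t\preceq2A_{t-\Delta}$. At every other time, $\log\det A_t-\log\det A_{t-\Delta}\ge\log2$. These differences sum to at most $\Delta\log\det A_T=o(T)$, which proves item 3. □

Put $\tau=\sqrt{\log T/T}$. For $|b|\le2\sqrt{\log T}$ and every unit vector $e$, an accurate draw satisfies
$$|e^\top(\hat\theta_k-b)|\lesssim\tau\sqrt{N_t(e)},\qquad|P(\hat\theta_k-b)|\lesssim\tau\sqrt{y_t},\qquad|\hat\theta_k|\lesssim\sqrt{\log T}. \tag{EC.10}$$

## EC.4. Analysis for Theorem 1

Fix a *target* $(\tilde x,i,j)$ with $c=c_{ij}(\tilde x)\ne0$, boundary $D$ and normal $u$. Fix $b\in\Gamma_{ij}(\tilde x)$ with $|b|\le2\sqrt{\log T}$. We must bound
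$$Q=T\,u^\top\Sigma_Tu .$$
For every $t\le T$,
$$Q\le T\,u^\top\Sigma_tu\le N_t(u)\le y_t .$$

Let $\bar y$ be a large dyadic constant. None of the hidden constants in the next two subsections depends on it. In those subsections we fix a path in $\Omega_b$ with $Q\ge\bar y$. The *level* of a time $t$ is the dyadic $y$ with $y\le y_t<2y$, so $\bar y\le y\le T$.

### EC.4.1. A large variance requires a near tie

Fix a dyadic $K_0\ge1$ with $C_3K_0^{-1/5}\le p_0^\eta/4$. Put
$$R=\frac{\sqrt{T/\lambda}}{\log^4T},\qquad w_y=\frac{C_4\sqrt\lambda\,\log^5y}{y}.$$
A pair $(t,D')$ is a *witness* if $t$ is regular, $u'$ is typical and $\kappa(K_0)$-served at $t$, and
$$N_t(u')\le K_0,\qquad\tau\le w_y,\qquad|D'(b)|\le(1+|b|)w_y, \tag{EC.11}$$
where $y$ is the level of $t$. We measure sets of such pairs by the product of $\Lambda$ and the uniform law on $\{0,\dots,T-1\}$.

**Lemma EC.6.** *For a suitable $C_4$, the witnesses have measure at least $p_0^\eta/(4\eta)$.*

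*Proof.* Let $t$ be regular, and let $e\in\mathcal C$ be a top right singular vector of $\Sigma_tP$. Then $N_t(c')\ge y_t|e^\top c'|$ for all $c'\in\mathcal C$. Every contrast of $\hat x_1$ is a difference of two contrasts involving $i_1$. By (EC.2), with probability at least $p_0^\eta$, all $|\hat x_k|\le1/p_0$ and some candidate from $\hat x_1$ has $N_t$-value at least $p_0y_t/2$.

From these pairs of a regular time and a draw, discard those for which:

- the draw is inaccurate or has no $K_0$-leader;
- some boundary of some $\hat x_k$ has a normal that is not typical; or
- $R\ge1$, and some boundary $D'$ of some $\hat x_k$ has a $\kappa(K_0)$-served normal and satisfies $|D'(\hat\theta_k)|\le R|\Sigma_tu'|$.

Since $\hat x_k$ and $\hat\theta_k$ are independent, (EC.8) shows that the third rule removes an additional measure $O(1/\log^2T)$. The remaining pairs have measure at least $\frac12\cdot\frac34p_0^\eta-o(1)\ge p_0^\eta/4$.

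Take a remaining pair, and let a $K_0$-leader have boundary $D'$ and distance $\delta'$. The candidates from $\hat x_1$ have gaps $\lesssim1+|P\hat\theta_1|$. So (EC.5) gives
$$y\lesssim N_t(u')\Big(1+\frac{1+|P\hat\theta_1|}{\delta'}\Big), \tag{EC.12}$$
where the right side is infinite if $\delta'=0$.

If $R\ge1$, then $N_t(u')/\delta'\le T/R$, and hence $y\lesssim(T/R)\sqrt{\log T}$. If $R<1$, the same bound follows from $y\le T$. Thus $\tau y\lesssim\sqrt\lambda\log^5T$. For $y>T^{1/5}$ we may replace $\log T$ by $5\log y$, and for $y\le T^{1/5}$ we have $\tau y\le1$. In both cases
$$\tau\lesssim\sqrt\lambda\,\log^5y/y .$$

Since $N_t(u')\le K_0$ and $y\ge\bar y$, (EC.12) also gives $\delta'\lesssim(1+|P\hat\theta_1|)/y$. By (EC.10),
$$|D'(b)|\lesssim\frac{1+|b|+\tau\sqrt y}{y}+\tau\lesssim(1+|b|)\frac{\sqrt\lambda\log^5y}{y}.$$
So $(t,D')$ is a witness. It arises from one of $\eta$ covariates, each with law $F_{\tilde x}$, and a union bound finishes the proof. □

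### EC.4.2. Draws that resemble the target

Define
$$L=5(2m+1)\eta+6,\qquad\vartheta=\frac1{120(2L)^{n^2}} .$$
For a dyadic $y\ge\bar y$, put
$$\zeta=y^\vartheta,\qquad r_l=\zeta^{-30(2L)^{l-1}}\quad(1\le l\le n^2).$$
Then $r_l\le\zeta^{-30}$ and $r_l^{-L}\le y^{1/4}$. The intervals $I_l=(r_l^{-1/2}/y,\ r_l^{-L}/y]$ are disjoint.

Fix a boundary $D'$. The *tilt* of a boundary $D^*$ is $\varepsilon=\min(|u^*-u'|,|u^*+u'|)$. The boundaries of a covariate $x$ have fewer than $n^2$ distinct tilts. There is thus a smallest index $l(x)$ for which none of them lies in $I_{l(x)}$.

Put $r=r_{l(\tilde x)}$. The *class* $E$ of $\tilde x$ is the set of all $x$ that have $l(x)=l(\tilde x)$ and lie in the same cube as $\tilde x$, in the grid of side $r$. It depends only on $(\tilde x,y,D')$.

Call $(y,D')$ *exceptional* if at least one of the following holds:
$$|\tilde x|>\zeta,\qquad|c|<1/\zeta,\qquad F_{\tilde x}(E)<r^{2m+1},\qquad|b|>\zeta,\qquad\lambda>\zeta . \tag{EC.13}$$

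**Lemma EC.7.** *There are sets $\mathcal B(y,D',D^*)\subset\mathbb R^d$, which depend on the target but not on $b$ or the path, with*
$$\int_{\{D=0\}}\mathbf 1_{\mathcal B(y,D',D^*)}\,\varphi\,ds\lesssim\frac1{\zeta y}. \tag{EC.14}$$
*There is also a set $\mathcal S$ of witnesses, of measure at least $p_0^\eta/(8\eta)$, with the following property. If $(t,D')\in\mathcal S$ has level $y$, the pair $(y,D')$ is not exceptional, and $Q\ge y/\zeta$, then*
$$\Lambda_E\{D^*:b\in\mathcal B(y,D',D^*)\}\ge\frac1{2\eta}.$$

*Proof.* **Step 1: the set $\mathcal S$.** If $R<1$, then $\lambda>\zeta$ at every level. Every pair is then exceptional, and we let $\mathcal S$ contain all witnesses.

Suppose $R\ge1$. For a witness $(t,D')$, consider
$$\sum_y\int\Lambda_E(dD^*)\ \mathbb P_t\big(|\hat\theta_1|\le T,\ |D^*(b)+u'^\top(\hat\theta_1-b)|\le R|\Sigma_tu'|\big). \tag{EC.15}$$
The sum runs over all dyadic $y\in[\bar y,T]$ whose class has positive mass. Neither these classes nor the shifts $u'^\top b-D^*(b)$ depend on $t$. By (EC.8), the integral of (EC.15) over the witnesses is $O(1/\log T)$. Let $\mathcal S$ consist of the witnesses for which (EC.15) is at most $1/(8\eta)$. It has the required measure, by Lemma EC.6 and Markov's inequality.

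**Step 2: conditioning the draw.** Take $(t,D')$ as in the statement. Since $(y,D')$ is not exceptional, (EC.11) gives
$$\tau\lesssim\zeta/y,\qquad|D'(b)|\lesssim\zeta^2/y . \tag{EC.16}$$

Condition on all $\hat x_k$ lying in $E$. This event has probability at least $r^{(2m+1)\eta}$, and it does not change the law of the $\hat\theta_k$. We have $N_t(c)\ge|c|Q\ge y/\zeta^2$ and $|c_{ij}(\hat x_1)-c|\lesssim r$. Hence $N_t(c_{ij}(\hat x_1))\ge y/(2\zeta^2)$. One of $(1,i)$ and $(1,j)$ is therefore a candidate with $N_t$-value at least $y/(4\zeta^2)$.

Apply (R1) with a dyadic $K\in[r^{1-L},2r^{1-L})$. The conditional probability of having no $K$-leader is at most $C_3r$. By (R2) and Step 1, with conditional probability at least $1/2$ the draw is accurate, has a $K$-leader, and satisfies
$$|D^*(b)+u'^\top(\hat\theta_k-b)|>R|\Sigma_tu'|\quad\text{for all }k\text{ and all boundaries }D^*\text{ of }\hat x_k . \tag{EC.17}$$

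Fix such a draw. Let a $K$-leader have boundary $D^*$ and distance $\delta^*=|D^*(\hat\theta_k)|$. Choose the sign of $D^*$ so that its tilt is $\varepsilon=|u^*-u'|$. We will show that $b\in\mathcal B(y,D',D^*)$. A union bound over $k$ then proves the lemma.

**Step 3: the leader is very close to a tie.** Both $i$ and $j$ are optimal at $(\tilde x,b)$. The candidate found in Step 2 therefore has gap
$$g\lesssim r(1+|b|)+\zeta|P(\hat\theta_1-b)|\lesssim r\zeta+\zeta^2/\sqrt y\lesssim r\zeta .$$
By (EC.5), either $\delta^*=0$ or $y/\zeta^2\lesssim N_t(u^*)(\zeta+r\zeta/\delta^*)$. As $N_t(u^*)\le2y^{1/4}$, the first term on the right can be absorbed. In either case,
$$\delta^*\lesssim N_t(u^*)\,r\zeta^3/y . \tag{EC.18}$$

We also need a transversality fact. Suppose $N_t\le y/(2\zeta)$ on the unit ball of a subspace $\mathcal V\subset\mathcal C$. Then $y/\zeta\le N_t(u)\le y/(2\zeta)+2y\operatorname{dist}(u,\mathcal V)$, so
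$$\operatorname{dist}(u,\mathcal V)\ge1/(4\zeta). \tag{EC.19}$$

By the definition of $E$, the tilt $\varepsilon$ avoids $I_{l(\tilde x)}$. Two cases remain.

**Step 4: large tilt, $\varepsilon>r^{-L}/y$.** Here $\operatorname{vol}(u',u^*)\ge\varepsilon/\sqrt2$. On the unit ball of $\operatorname{span}(u',u^*)$ we thus have $N_t\lesssim r^{1-L}/\varepsilon\le ry$. So (EC.19) applies and gives
$$\operatorname{vol}(u,u',u^*)\ge\varepsilon/(6\zeta).$$
By (EC.10), (EC.16) and (EC.18), there is a constant $C$ with
$$|D'(b)|\le C\zeta^2/y,\qquad|D^*(b)|\le Cr^{1-L}\zeta^3/y .$$
Whenever the tilt and the volume satisfy the bounds of this step, define $\mathcal B$ by these two inequalities. By Lemma EC.2, the integral in (EC.14) is
$$\lesssim\frac{\zeta^6r^{1-L}}{\varepsilon y^2}\le\frac{\zeta^6r}y\le\frac1{\zeta y}.$$

**Step 5: small tilt, $\varepsilon\le r^{-1/2}/y$.** Now $N_t(u^*)\le K_0+2y\varepsilon\lesssim r^{-1/2}$. By (EC.18) and (EC.19),
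$$\delta^*\lesssim r^{1/2}\zeta^3/y,\qquad\operatorname{vol}(u,u^*)\ge1/(4\zeta).$$

We claim that $\tau\lesssim r^{1/2}\zeta^5/y$. If $y\le T^{1/5}$, this follows from $\tau\le y^{-2}$. If $y>T^{1/5}$, write
$$D^*(\hat\theta_k)=\big[D^*(b)+u'^\top(\hat\theta_k-b)\big]+(u^*-u')^\top(\hat\theta_k-b).$$
By (EC.17), the bracket has absolute value at least
$$\frac R{\lambda T}=\frac{\tau}{\lambda^{3/2}\log^{9/2}T}\gtrsim\frac\tau{\zeta^2},$$
because $\lambda\le\zeta$ and $\log T\le5\log y$. By (EC.10), the other term is $\lesssim\varepsilon\tau\sqrt y\le\tau y^{-1/4}$. Hence $\delta^*\gtrsim\tau/\zeta^2$, which proves the claim.

Using (EC.10) once more, we obtain a constant $C$ with
$$|D^*(b)|\le Cr^{1/4}\zeta^5/y .$$
Whenever the tilt and the volume satisfy the bounds of this step, define $\mathcal B$ by this inequality. By Lemma EC.2, the integral in (EC.14) is $\lesssim r^{1/4}\zeta^6/y\le1/(\zeta y)$.

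For all other $(y,D',D^*)$, let $\mathcal B$ be empty. □

### EC.4.3. Combining the lemmas

*Proof of Theorem 1.* Consider a path in $\Omega_b$ with $Q\ge\bar y\ge4K_0$. Let $(t,D')\in\mathcal S$ have level $y$, and put $\alpha=\operatorname{vol}(u,u')$. Decomposing $u$ along $u'$ and its orthogonal complement gives $Q\le2K_0+4\alpha^2y$. Hence $Q\le8\alpha^2y$, and so $Q\le\alpha\sqrt{8yQ}$.

It follows that $Q\lesssim\alpha y$ always, and that $Q\lesssim\alpha y\zeta^{-1/2}$ when $Q<y/\zeta$. If $Q\ge y/\zeta$ and $(y,D')$ is not exceptional, we use $Q\le2y$ and Lemma EC.7. In every case $Q\lesssim\Psi(y,D')$, where
$$\begin{aligned}\Psi(y,D')={}&\alpha y\,\big(\zeta^{-1/2}+\mathbf 1\{(y,D')\text{ exceptional}\}\big)\,\mathbf 1\{|D'(b)|\le(1+|b|)w_y\}\\&+y\,\Lambda_E\{D^*:b\in\mathcal B(y,D',D^*)\}.\end{aligned}$$
The last term is taken to be zero if $E$ has zero mass.

The measure of $\mathcal S$ is bounded below. Integrating over it shows that, on all of $\Omega_b$,
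$$Q\lesssim\bar y+\sum_{y\ge\bar y\text{ dyadic}}\int\Psi(y,D')\,\Lambda(dD'). \tag{EC.20}$$
The right side depends on the path only through $\lambda$, whose law does not depend on $b$.

Insert (EC.20) into Lemma EC.1 multiplied by $T$. Since $Q\le T$, the event $\Omega_b^c$ contributes $O(1)$. So does the region $|b|>2\sqrt{\log T}$, on which $\varphi(b)\lesssim T^{-1}e^{-|b|^2/4}$. For fixed $y$, $D'$ and $(i,j)$, it remains to integrate $|c|\Psi$ over $b$, $\lambda$ and $\tilde x$.

By (EC.14), the second term of $\Psi$ contributes $\lesssim1/\zeta$.

The first term vanishes if $\alpha=0$. Otherwise, by Lemma EC.2, its integral against $\varphi\,ds$ is
$$\lesssim\sqrt\lambda\,\log^5y\,\big(\zeta^{-1/2}+e^{-\zeta^2/4}+\mathbf 1\{\lambda>\zeta\}+\chi(\tilde x)\big),$$
where $\chi$ indicates that one of the first three conditions in (EC.13) holds. We have $\mathbb E\sqrt\lambda\lesssim1$ and $\mathbb E[\sqrt\lambda\,\mathbf 1\{\lambda>\zeta\}]\lesssim\zeta^{-1/2}$.

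To bound the term with $\chi$, recall that $|c|\lesssim1+|\tilde x|$.

- The set $\{|\tilde x|>\zeta\}$ contributes $\lesssim1/\zeta$ to $\int|c|\chi\,dF_{\tilde x}$, by Assumption 1.
- The set $\{|c|<1/\zeta\}$ contributes at most $1/\zeta$.
- For each $l$, the ball of radius $\zeta$ meets $\lesssim(\zeta/r_l)^m\le r_l^{-2m}$ cubes of side $r_l$. Within this ball, classes of index $l$ and mass below $r_l^{2m+1}$ have total mass $\lesssim r_l$. Summed over $l$, they contribute $\lesssim\zeta r_1\le1/\zeta$.

All these bounds are uniform in $D'$, and $\Lambda$ is finite. Therefore
$$T\cdot\mathrm{EOC}^{\text{fEVI-MC}}(T)\lesssim\bar y+\sum_{y\ge\bar y\text{ dyadic}}y^{-\vartheta/2}\log^5y<\infty .\qquad\square$$

## EC.5. Proofs of the Lower Bounds

*Proof of Proposition 1.* Condition on all trial covariates, and put $a=\lambda T$. After the trial, reveal $(aI-A_T)^{1/2}\beta$ with independent standard normal noise. The posterior becomes $\mathcal N(\theta',I/a)$, and Jensen's inequality gives $\mathbb E\,G(\theta_T)\le\mathbb E\,G(\theta')$.

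Given the covariates, $\beta-\theta'$ has law $\mathcal N(0,I/a)$ and is independent of $\theta'$. Comparing characteristic functions gives $\theta'\sim\mathcal N(0,(1-1/a)I)$.

The function $f(s)=\mathbb E\,G(s\beta)$ is convex, so $f(1)-f(s)\ge(1-s)\,\mathrm{EOC}_0$ on $[0,1]$. Take $s=\sqrt{1-1/a}\le1-1/(2a)$, and use $\mathbb E[1/a]\ge1/\mathbb Ea$. □

*Proof of Theorem 2.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $F(s)=\mathbb E\max(s,\tilde X)$, so that $F'=\Phi$ and $F''=\phi$. At posterior means $(m_1,m_2)$, the value is $F(\max(m_1,m_2))$.

Represent the partial sums of the outcome errors on treatments 1 and 2 by independent Brownian motions $B_1$ and $B_2$. After $l$ observations of the respective treatment,
$$m_1(l)=\mu_1+\frac{B_1(l)-\mu_1}{l+1},\qquad m_2(l)=\mu_2+\frac{B_2(l)-2-\mu_2}{l+1}.$$
The next update has standard deviation $s_l=((l+1)(l+2))^{-1/2}$.

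Let $k=\lceil14\log T\rceil$ and $g=k^{-1/2}$, with $T$ so large that $g\le1/8$. Consider three independent events:

1. $\mu_1\in[-1,0]$ and $\mu_2-\mu_1\in[g,2g]$;
2. $B_1(l)\ge-gl$ for all integers $l\ge1$;
3. $B_2(s)\le\frac12-4gs$ for all $s\in[0,k]$.

Each has probability $\gtrsim g$. This is clear for the first. The second has probability at least $\mathbb P(B_1(1)\ge1)(1-e^{-2g})$. By Brownian scaling and the formula for the maximum of a Brownian motion with drift, the third has probability $\Phi(a-4)-e^{8a}\Phi(-a-4)$ at $a=g/2$. This expression vanishes at $a=0$, where its derivative is $2(\phi(4)-4\Phi(-4))>0$.

Each $m_1(l)$ is centered normal with variance at most one. So $\max_{l\le T}|m_1(l)|\le3\sqrt{\log T}-1$ with probability at least $1-1/T$. The intersection $\Omega$ of all four events has probability $\gtrsim g^3$.

On $\Omega$ we have $m_1(l)\ge\mu_1-g$ for all $l$, and $m_2(l)\le\mu_2-4g\le\mu_1-2g$ for all $l\le k$. Suppose treatment 2 has been used exactly $k$ times. Since $F$ is 1-Lipschitz and $s_k\le1/k$, its index is at most
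$$\mathbb E(s_kZ-g)^+\le e^{-k/2}\le T^{-7}.$$
If treatment 1 has been used $l\le T$ times, its index is at least
$$\mathbb E\,F(m_1(l)+s_lZ)-F(m_1(l))\gtrsim s_l^2\,\phi(|m_1(l)|+1)\gtrsim T^{-13/2}.$$

So on $\Omega$ treatment 2 is used at most $k$ times. Its final posterior mean is below that of treatment 1, and no post-trial patient receives it. The realized opportunity cost on $\Omega$ is therefore at least $F(\mu_2)-F(\mu_1)\ge\Phi(-1)g$, and it is nonnegative elsewhere. Hence $\mathrm{EOC}^{\text{fEVI}}(T)\gtrsim g^4\gtrsim1/\log^2T$. □

**Remark EC.1.** For fixed $T$, this proof uses finitely many strict comparisons between indices. By the law of large numbers, the Monte Carlo indices preserve all of them with probability tending to one as $\eta\to\infty$. On this instance, therefore, $\liminf_{\eta\to\infty}\mathrm{EOC}^{\text{fEVI-MC}}(T)\ge c_0/\log^2T$ for every large $T$. The constant in Theorem 1 must then diverge as $\eta\to\infty$.
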